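\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\PT}{P_{\mathrm{time}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Statistical distribution of quantum entanglement along a single trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the fraction of time that an isolated bipartite system of dimension $N\times N$ spends at an atypical value of its entanglement. The energy levels are nonresonant, the eigenvectors are arbitrary, and the initial state is drawn once from the uniform measure. With probability tending to one for large $N$, this fraction has the same large deviation asymptotics as the corresponding probability for a random pure state. We prove this for the von Neumann entropy and each Renyi entropy of order $1<q<\infty$, in all three regimes found by Nadal, Majumdar and Vergassola. In particular, the entropy comes within $o(1)$ of its maximum $\ln N$. The opposite end of the distribution is not reached: the largest Schmidt weight never exceeds $\pi/4+o(1)$. The main step shows that, in any orthonormal basis of matrices, the moduli of the $N^2$ coefficients of a Haar unitary matrix can be coupled to independent variables with vanishing relative error in Euclidean norm. The same holds for other unitarily invariant matrices under an explicit moment condition.
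\end{abstract}

\section{Introduction}

Random pure states are the standard model for an isolated quantum system at late times, and their entanglement is well understood. The mean entropy was found by Page \cite{Page}. After work on the purity \cite{FMPPS}, Nadal, Majumdar and Vergassola \cite{NMV} obtained the whole distribution of the Renyi entropies by a Coulomb gas method (see also \cite{FPPSY}). It has three regimes. Regimes {\bf I} and {\bf II} lead from the maximally entangled states to the typical ones. In regime {\bf III}, one eigenvalue of the reduced density matrix separates from the rest. Rigorous large deviation principles for the spectrum, and for traces in related ensembles, are given in \cite{KPT,Augeri}.

One motivation of \cite{NMV} is the comparison of random states with states that evolve in time. A trajectory, however, does not explore the unit sphere. The population of every energy level is conserved, so the motion stays on a torus of half the dimension. The maximally entangled states also have only half the dimension. It is therefore not clear that a trajectory ever comes near them, let alone with the frequency predicted by the Coulomb gas.

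Much is known about the typical behaviour on this torus, including equilibration \cite{LPSW} and moments of fixed order \cite{NTM,Mark}; see \cite{GHR} for a recent numerical comparison with random states. Less is known about rare events. Upper bounds on entropy fluctuations are proved in \cite{CHR}, and extreme entropies are studied numerically in \cite{FSDA}. Cao and Kurchan \cite{CK} argue, with numerical support, that rare fluctuations of observables take a large deviation form governed by the dimension of the Hilbert space. Moments of fixed order give no lower bound for such rare events. To our knowledge, the rate functions of \cite{NMV} have not been established for a trajectory, even for a random Hamiltonian.

Here we establish them, for $1\le q<\infty$ and two subsystems of equal dimension, for \emph{every} nonresonant Hamiltonian and most initial states. No chaos assumption is made: the eigenvectors may be product states, Bell states or anything else. We also show that the random state model fails in the far tail of weakly entangled states.

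The idea is to prove that the conserved populations are nearly blind to entanglement. In any basis, the populations of a random maximally entangled state are close, as a whole, to those of an unconstrained random state. The phases must be discarded for this to hold. With the phases included, only a vanishing fraction of a Haar matrix is close to a Gaussian one (compare \cite{Jiang}).

Our proof is an iterated integration by parts. Its algebra follows orthogonal and vector approximate message passing \cite{AMP}, which we use to show that a quantity \emph{cannot} be estimated. We also borrow the tree expansions of \cite{trees}, the contraction criterion of \cite{NP}, a variant of the free Stein kernel of \cite{CFM}, and the planting argument of \cite{ACO}.

The paper is organized as follows. Section \ref{sec:model} describes the model and states the results. Section \ref{sec:trees} develops a calculus for Gaussian matrices that holds in every basis. We use it in section \ref{sec:moduli} to find the distribution of the populations. Section \ref{sec:spec} gives the distribution in time of the eigenvalues of the reduced density matrix, and section \ref{sec:renyi} that of the entropies.

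\section{Time-evolving bipartite state}\label{sec:model}

\subsection{Entanglement of a random pure state}

We identify $\C^N\otimes\C^N$ with the $N\times N$ matrices and put $D=N^2$. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_1$ for the Hilbert--Schmidt, operator and trace norms, and $\langle A,B\rangle=\mathrm{Re}\,\Tr A^\dagger B$. A Ginibre matrix $G$ has independent complex Gaussian entries of variance one, so $G/\|G\|$ is a uniform random state.

For a state $\psi$, let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\rho_A=\psi\psi^\dagger$. The rescaled spectrum $\mu_\psi=N^{-1}\sum_i\delta_{N\lambda_i}$ has mean one. The Renyi entropy is $S_q=(1-q)^{-1}\ln\sum_i\lambda_i^q$, and $S_1$ is the von Neumann entropy. Then $S_q=\ln N-z$ means $\int f_q\,d\mu_\psi=s$, where
\[
f_q(x)=x^q,\quad s=e^{(q-1)z}\quad(q>1),\qquad f_1(x)=x\ln x,\quad s=z\quad(q=1).
\]

For a uniform state, $\mu_\psi$ satisfies a large deviation principle in the weak topology, with speed $N^2$ and good rate function \cite{KPT}
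\begin{equation}\label{eq:I}
I(\mu)=-\iint\ln|x-y|\,d\mu(x)\,d\mu(y)-\frac12\qquad\text{if }\int x\,d\mu\le1,
\end{equation}
and $I=\infty$ otherwise. Its only zero is the Mar\v cenko--Pastur law on $[0,4]$. We write $\bar s$ and $\bar z$ for the values of $s$ and $z$ under this law. For $0<z\le\bar z$, let
\begin{equation}\label{eq:phi}
\phi_q(z)=\min\Big\{I(\mu):\ \int x\,d\mu=1,\ \int f_q\,d\mu\le s\Big\}.
\end{equation}
This is the Coulomb gas problem of regimes {\bf I} and {\bf II} in \cite{NMV}, with the factor $\beta=2$ included. For example, $\phi_2=-\frac12\ln(s-1)-\frac14$ for $s\le5/4$.

\subsection{Distribution in time}

Let $H$ have eigenvalues $E_k$ and orthonormal eigenvectors $e_k$, $1\le k\le D$. The \emph{coordinates} of a matrix $W$ are $W_k=\Tr\,e_k^\dagger W$. We call $H$ \emph{nonresonant} if the differences $E_k-E_1$, $k\ge2$, are linearly independent over the rationals. This holds for almost every choice of the levels.

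Take the initial state $G/\|G\|$. By the Kronecker--Weyl theorem, the trajectory equidistributes, up to normalization and a global phase, on the torus
\[
\T(G)=\{Y:\ |Y_k|=|G_k|\text{ for all }k\}.
\]
We denote the uniform measure on this torus by $\PT$. It gives the long-time average of every continuous function of $\rho_A$.

The average of $\PT$ over initial states is the uniform measure. By Markov's inequality, upper bounds for a random state therefore carry over to $\PT$. The difficulty lies in the lower bounds, since the average could be carried by very few trajectories.

\subsection{Summary of results}

Throughout, $H=H_N$ is any sequence of nonresonant Hamiltonians. Probabilities refer to the uniform initial state, and ``with high probability'' means with probability tending to one as $N\to\infty$. Since the sequence is arbitrary, all statements are uniform in $H$.

\begin{theorem}\label{thm:entropy}
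Fix $1\le q<\infty$. The following limits hold in probability.

In regimes {\bf I} and {\bf II}, that is for fixed $0<z\le\bar z$,
\[
-N^{-2}\ln\PT(S_q\ge\ln N-z)\longrightarrow\phi_q(z).
\]
In particular, $\ln N-\sup_tS_q(t)\to0$.

In regime {\bf III}, that is for fixed $z>\bar z$,
\begin{align*}
-N^{-1-1/q}\ln\PT(S_q\le\ln N-z)&\longrightarrow(s-\bar s)^{1/q}\qquad(q>1),\\
-N^{-2}\ln N\,\ln\PT(S_1\le\ln N-z)&\longrightarrow z-\tfrac12 .
\end{align*}
The same limits hold for a uniform random state.
\end{theorem}

The last rate is half of the one printed in \cite{NMV} for $q=1$. The others agree with that paper.

We can in fact prescribe the whole spectrum. Call a probability measure $\mu$ on $[0,\infty)$ \emph{admissible} if it has compact support and mean one, and if its central moments $v_j=\int(x-1)^jd\mu$ satisfy
\begin{equation}\label{eq:adm}
v_3+3v_2^2\le7v_2 .
\end{equation}
Examples are the flat spectrum $\delta_1$ and the Mar\v cenko--Pastur law ($v_2=v_3=1$).

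\begin{theorem}\label{thm:spec}
Let $\mu$ be admissible with $I(\mu)<\infty$. There is $R=R(\mu)$ such that, for every $\epsilon>0$ and every sufficiently small weak neighbourhood $\mathcal U$ of $\mu$, with high probability,
\[
e^{-N^2(I(\mu)+\epsilon)}\le\PT(\mu_\psi\in\mathcal U,\ N\lambda_1\le R)\le\PT(\mu_\psi\in\mathcal U)\le e^{-N^2(I(\mu)-\epsilon)} .
\]
If the eigenbasis is Haar distributed, as in the Gaussian unitary ensemble, the lower bound also holds for a fixed product initial state, with high probability over $H$.
\end{theorem}

We do not claim that \eqref{eq:adm} is optimal. Some restriction is necessary, because there are spectra with finite $I$ that are never approached.

\begin{proposition}\label{prop:far}
There is a universal $C$ such that, for each $0<\kappa<1$, with high probability $\sup_t\sum_{i\le\kappa N}\lambda_i(t)\le\pi/4+C\sqrt\kappa$.
\end{proposition}

The central result concerns the populations. Let $X_\mu=\sqrt N\,U\Sigma U'$, where $U,U'$ are independent Haar unitaries and the diagonal matrix $\Sigma^2$ lists the $N$ quantiles of $\mu$.

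\begin{theorem}\label{thm:moduli}
Let $\mu$ be admissible. Uniformly over all orthonormal bases $(e_k)$, and over all $1$-Lipschitz functions $F(W)$ that depend only on the moduli $|W_k|$,
\[
\E F(X_\mu)-\E F(G)=o(N).
\]
\end{theorem}

By Kantorovich duality, the two vectors of moduli, each of length about $N$, can thus be coupled at mean distance $o(N)$.

\section{Gaussian matrices in an arbitrary basis}\label{sec:trees}

We shall alternate matrix products with operations on coordinates. In this section we show that, in any basis, the nonlinear part of either operation looks like fresh Gaussian noise to the other.

\subsection{Trees}

For odd $m$, define the matrix product and the coordinate product
\[
[W_1,\dots,W_m]=N^{-\frac{m-1}2}\,W_1W_2^\dagger W_3\cdots W_m,\qquad
\{W_1,\dots,W_m\}_k=W_{1,k}\overline{W_{2,k}}\cdots W_{m,k}.
\]
Let $G,G',\xi$ be independent Ginibre matrices. A \emph{tree} $T$ has leaves labelled by these matrices. Each inner vertex has an odd number $m\ge3$ of ordered children, and has type M (matrix product) or E (coordinate product). Adjacent inner vertices have different types.

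Let $W_T$ be the Wick ordered version of the polynomial described by $T$. Each leaf enters it directly or through its complex conjugate. This defines the sign of the leaf, and the signs add up to one. An \emph{isomorphism} of trees preserves types, labels, signs and the order of the children of M-vertices.

We use three standard facts \cite{Janson}. A product of Wick polynomials is the sum of the Wick polynomials obtained by contracting leaves of different factors in all possible ways. Its expectation is the sum of the complete contractions. At fixed degree, the $L^2$ norm of a Wick polynomial is at most a constant times the norm of its kernel.

The kernels have a simple form. Call a copy of $\C^N\otimes\C^N$, with its row and column index, a \emph{wire}. The adjoint of each product is an isometry from one wire to $m$ wires.
\begin{itemize}
\item At an E-vertex it is $e_k\mapsto e_k\otimes\bar e_k\otimes\dots\otimes e_k$.
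\item At an M-vertex it passes the row index to the first child and the column index to the last. It joins consecutive children by a new maximally entangled \emph{pair}, alternately of column and of row indices.
\end{itemize}
Composing these maps, conjugated as the signs require, gives an isometry $\Delta_T$ from the root to the leaves. The kernel of $\Tr\,a^\dagger W_T$ is $\Delta_Ta$.

A set $S$ of leaves \emph{splits} a tree if it contains some but not all of its leaves. Let $\Delta_T^S$ be the tensor $\Delta_T$, read as an operator from one root index and $S^c$ to the other root index and $S$. If $S$ does not split $T$, its operator norm is $\sqrt N$.

\begin{lemma}\label{lem:tree}
The following hold in every basis.

(a) If the root has type M, $S$ splits $T$ and $\|a\|=1$, then the reduced state of $\Delta_Ta$ on $S$ has operator norm at most $1/N$.

(b) If the root has type E and $S$ splits $T$, then $\|\Delta_T^S\|_\op\le1$.

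(c) Let $\pi$ be a bijection from the leaves of $T$ to those of $T'$ that preserves labels and signs. If $\pi$ comes from an isomorphism, then $\Delta_{T'}^\dagger\pi\Delta_T$ is the identity. Otherwise its operator norm is at most $N^{-1/2}$.
\end{lemma}

\begin{proof}
(a) Take a split vertex none of whose children is split. If it has type M, one of its pairs crosses the cut, and this gives the factor $1/N$.

If it has type E, both sides of the cut hold a copy of $k$. The reduced state is then a direct sum of blocks of trace $\langle e_k|\omega|e_k\rangle$, where $\omega$ is the state of the incoming wire. The parent has type M, so one index of this wire is half of a pair, and $\|\omega\|_\op\le1/N$.

(b) We first note that, for any tree and any nonempty $S$,
\begin{equation}\label{eq:subunital}
\Tr_{S^c}\,\Delta_T\Delta_T^\dagger\le1 .
\end{equation}
For a single E-vertex the left side is a projection. For a single M-vertex, tracing out an end child gives a factor $N$, which is cancelled by the nearest broken pair. The general case follows because completely positive maps that send $1$ to at most $1$ are closed under composition and tensor products.

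Now write $\Delta_T^S=\sum_k\bar e_k\otimes\Phi_k^1\otimes\dots\otimes\Phi^m_k$. Here $\Phi_k^j$ is the unit vector produced by the $j$th subtree, read as an operator from its leaves in $S^c$ to those in $S$. If no subtree is split, the sum is direct and has norm $\max_k\|e_k\|_\op\le1$.

Otherwise, suppose that the first subtree is split. By (a), $\|\Phi_k^1\|_\op\le N^{-1/2}$. By \eqref{eq:subunital}, one of $\sum_k\Phi^2_k\Phi_k^{2\dagger}$ and $\sum_k\Phi_k^{2\dagger}\Phi^2_k$ is at most $1$. Also $\sum_ke_k^\dagger e_k=\sum_ke_ke_k^\dagger=N$. We apply
\[
\Big\|\sum_kA_kB_kC_k\Big\|_\op\le\Big\|\sum_kA_kA_k^\dagger\Big\|_\op^{1/2}\max_k\|B_k\|_\op\,\Big\|\sum_kC_k^\dagger C_k\Big\|_\op^{1/2},
\]
with $\Phi_k^2$ and $\bar e_k$ as the outer factors. This gives the bound $1\cdot N^{-1/2}\cdot\sqrt N$.

(c) Fix two leaves of $T'$ and any input state. We need two estimates.

First, \emph{unless the leaves are children of one E-vertex, they carry the same $k$ with probability at most $1/N$.} Measuring $k$ on a child of an E-vertex is the same as measuring it on the incoming wire. We may therefore replace either leaf by its parent, if the parent has type E and is not an ancestor of the other leaf. After this, one of the two wires shares a pair with a wire that leads to neither. (If they have the same parent, this holds because it has at least three children.) That index is maximally mixed and independent of the other three. The partial trace of $\sum_k|k\rangle\langle k|\otimes|k\rangle\langle k|$ over one index is at most $1$, which gives the estimate.

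Second, \emph{unless their two row indices form a pair of an M-vertex, they are found in the maximally entangled state with probability at most $1/N$}, and likewise for columns. If the path between the leaves meets an E-vertex, one child of that vertex is traced out. The state of the two leaves is then separable, which gives the bound. Otherwise the leaves are children of one M-vertex, and one of the two indices is paired with a third index.

We now use induction on the number of leaves. Take a vertex $u$ of $T$ whose children are all leaves. The range of $\Delta_T$ passes the corresponding tests with certainty. By the two estimates, the norm is at most $N^{-1/2}$ unless the images of these leaves are children of a vertex $u'$ of the same type, joined by the same pairs if the type is M.

In that case, by associativity, the isometry of $u$ factors out of both $\Delta_T$ and $\Delta_{T'}$. Merging these leaves into one leaf in each tree does not change $\Delta_{T'}^\dagger\pi\Delta_T$. If $u'$ has further children, the new bijection is not an isomorphism, because the new leaf has a parent of the type of $u$ in $T'$ but not in $T$. If $u'$ has no further children, the new bijection is an isomorphism exactly when $\pi$ is.
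\end{proof}

\subsection{Rules of calculation for large $N$}

All random matrices below have moments that grow at most polynomially in $N$. We may thus ignore the exponentially rare event that $G$ or $\xi$ has operator norm above $3\sqrt N$. Put
\[
|W|_*^2=\limsup_ND^{-1}\E\|W\|^2,
\]
and write $W\simeq W'$ if $|W-W'|_*=0$.

Let $\cL$ be the complex span of $G,G',\xi$. Let $\cM$ and $\cE$ be the closed spans, for $|\cdot|_*$, of the $W_T$ with root of type M and E. Coefficients do not depend on $N$. By Lemma \ref{lem:tree}(c), $D^{-1}\E\,\Tr W_T^\dagger W_{T'}$ tends to the number of isomorphisms from $T$ to $T'$. The three spaces are therefore orthogonal.

Fix a real odd polynomial $p$ and let $X=p(G)$, where powers mean $[G,\dots,G]$. Let $\sigma,\sigma'$ be independent, each distributed as $p$ applied to a semicircular variable on $[-2,2]$. Thus $|\sigma|$ has the limiting law of the singular values of $X/\sqrt N$.

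A real symmetric polynomial $c(\sigma,\sigma')$, all of whose monomials have even degree, defines a real-linear map $\cC$ on matrices. The monomial $\sigma^i\sigma'^j$ acts as $W\mapsto[X,\dots,X,W,X,\dots,X]$, with $i$ factors on the left and $j$ on the right. Products of polynomials correspond to compositions.

A function $h$ of several complex variables is \emph{equivariant} if $h(e^{i\theta}\cdot)=e^{i\theta}h(\cdot)$. It acts on matrices coordinate by coordinate. We write $\E_\xi$ for the average over $\xi$ alone.

\begin{proposition}\label{prop:rules}
We have $X\in\cL+\cM$, and the following rules hold.

(i) Let $V_1,\dots,V_n\in\cL+\cM$ and let $k$ be uniform. Then $(V_{1,k},\dots,V_{n,k})$ converges in law, with its second moments, to a circular complex Gaussian vector. Let $h$ be continuous, equivariant and uncorrelated with each of its arguments under the limit law, and suppose that $|h(V_{1,k},\dots,V_{n,k})|^2$ is uniformly integrable. Then $h(V_1,\dots,V_n)\in\cE$.

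(ii) If $W\in\cE+\C G'+\C\xi$, then $\cC W-(\E c)W$ belongs to $\cM$, is orthogonal to $X$, and has squared norm $\mathrm{Var}(c)\,|W|_*^2$.

(iii) Let $W\in\cE+\C G'$, and let $\Pi$ be a matrix product with one factor $W$, one factor $\xi$ and all other factors equal to $X$. Then $\Pi\in\cM$ and $\E_\xi\Pi\simeq0$.
\end{proposition}

\begin{proof}
(i) Multiply the $k$th coordinates of some leaves and M-rooted trees, or their conjugates. By Lemma \ref{lem:tree}(a), a contraction is $O(N^{-1/2})$ if the leaves shared by two factors split one of them. The remaining contractions pair whole factors. Hence the moments converge to Gaussian moments. Moreover, a coordinate product is $\simeq$ a combination of its factors and of E-rooted trees. The convergence in law and of second moments extends to the closure.

For general $h$, we first cut it off using uniform integrability. We then replace the $V_i$ by finite combinations of trees, and approximate $h$ by an equivariant polynomial in $L^2$ of the Gaussian law. Thus $h(V_1,\dots,V_n)$ is a limit of elements of $\cL+\cM+\cE$. It is orthogonal to every element of $\cL+\cM$, by joint Gaussianity, so it belongs to $\cE$.

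(ii), (iii) Let $T_1,T_2,\dots$ be leaves or E-rooted trees. Let $P_m$ be the Wick ordered product $N^{-(m-1)/2}W_{T_1}W_{T_2}^\dagger\cdots$ of $m$ factors, with $P_0=\sqrt N\cdot1$. Let $W'$ be the next factor, $W_{T_{m+1}}$ or its adjoint. We claim that
\begin{equation}\label{eq:fock}
N^{-1/2}P_mW'\simeq P_{m+1}+n_m P_{m-1},
\end{equation}
where $n_m$ is the number of isomorphisms from $T_m$ to $T_{m+1}$.

The term without contraction is $P_{m+1}$. Consider a contraction between nonempty sets $S$ and $S'$ of leaves of $P_m$ and $W'$. Both kernels have Hilbert--Schmidt norm $\sqrt D$. The term is therefore negligible if either kernel, read as an operator across its cut, has operator norm at most $1$.

By Lemma \ref{lem:tree}(b), this is so if $S'$ splits $T_{m+1}$. It is also so if $S$ splits some $T_i$, because the operator for $P_m$ is $N^{-(m-1)/2}$ times a composition of the operators $\Delta_{T_j}^{S}$.

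Otherwise, view the kernel of $P_m$ as a chain of $m+1$ pairs running from one root index to the other. If three or more pairs cross the cut, the norm is at most $N^{-1/2}$. If only one does, then $S$ consists of the last $j$ factors, and $j$ is odd by counting signs. These factors form a tree $T$, which is M-rooted if $j\ge3$. The term is then $P_{m-j}$ times a normalized partial trace of $\Delta_{T_{m+1}}^\dagger\pi\Delta_T$. Lemma \ref{lem:tree}(c) now proves \eqref{eq:fock}.

Since $\|\Delta_{T_j}^S\|_\op\le\sqrt N$ for every $S$, the errors stay negligible under further multiplications. Equation \eqref{eq:fock} is the recursion for the Wick products of a free circular family, and by Lemma \ref{lem:tree}(c) the inner products also agree. Matrix products of the $W_{T_j}$ can thus be computed as for such a family. Wick products of three or more factors belong to $\cM$. In particular $X\in\cL+\cM$.

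By continuity, we may take $W$ to be a finite combination of trees. In (ii), $W$ behaves as a circular element free from $G$. It is never contracted, the term with one factor is $(\E c)W$, and $|\cC W|_*^2=\E c^2\,|W|_*^2$. In (iii), neither $W$ nor the factor $\xi$ is ever contracted. Every term is then an M-rooted Wick polynomial with a leaf $\xi$, and $\E_\xi$ annihilates it.
\end{proof}

The coordinates of $X,G',\xi$ have bounded moments of all orders, by unitary invariance and hypercontractivity. Each function $h$ used below is bounded by a polynomial in these three arguments plus a constant times the moduli of the others. The uniform integrability in (i) is therefore automatic.

\section{Distribution of the populations}\label{sec:moduli}

In this section we prove Theorem \ref{thm:moduli}. We interpolate between $G$ and $X_\mu$, and show that the velocity of the moduli cannot be predicted from the moduli themselves.

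\subsection{Interpolation}

Contracting an admissible $\mu\ne\delta_1$ towards $1$ makes \eqref{eq:adm} strict, and $\delta_1$ is a limit of such measures. Approximate the corresponding quantile map by an odd polynomial in $L^6$ of the semicircle law, and couple the matrices through their singular vectors. It then suffices to treat $X=p(G)$, where the law of $\sigma^2$ has mean one and satisfies \eqref{eq:adm} strictly.

For $0<\alpha<\pi/2$, put
\[
Y=X\sin\alpha+G'\cos\alpha,\qquad r_k=|Y_k| .
\]
Given $X$, the $r_k$ are independent with Rice densities $\ell(X_k,r_k)$, which depend on $X_k$ only through $|X_k|$. The function $b(x,r)=-\partial_{\bar x}\ln\ell(x,r)$ grows at most linearly, and its derivatives in $x$ are polynomially bounded.

The conditional mean of $dr_k/d\alpha$ given $(X,r)$ is $u(X_k,r_k)$, for a continuous function $u$ of linear growth. Hence
\[
\Big|\frac{d}{d\alpha}\E F(Y)\Big|=\Big|\E\sum_k\frac{\partial F}{\partial r_k}\,u(X_k,r_k)\Big|
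\le\Big(\sum_k\E\,\E[u(X_k,r_k)\,|\,r]^2\Big)^{1/2}.
\]
The right side is $O(N)$ uniformly in $\alpha$. By dominated convergence, it is enough to prove, for fixed $\alpha$, that
\begin{equation}\label{eq:goal}
D^{-1}\sum_k\E\,\E[u(X_k,r_k)\,|\,r]^2\longrightarrow0 .
\end{equation}
Here the conditioning is on the entire vector $r$.

\subsection{Integration by parts}

Let $\delta$ be the derivative with respect to $X$ in the direction $\xi$, at fixed $r$. Consider matrices $K(X,r,\xi)$, real-linear in $\xi$, and $J(X,r)$. We call $(K,J)$ a \emph{Stein pair} if
\begin{equation}\label{eq:pair}
\E[\delta\varphi\;K]=\E[\varphi\,J]
\end{equation}
for all scalar $\varphi(X,r)$ that are smooth in $X$ and polynomially bounded together with their derivatives. Taking $\varphi=\varphi(r)$ gives $\E[J|r]=0$.

Stein pairs can be added. If $\cA(X,r)$ is a real-linear map whose entries are such functions, the product rule gives a new Stein pair
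\begin{equation}\label{eq:product}
\big(\cA K,\ \cA J-\E_\xi[(\delta\cA)K]\big).
\end{equation}

To construct a first Stein pair, take
\[
c(\sigma,\sigma')=\tfrac12(\sigma-\sigma')^2(1+\tau+\tau\sigma\sigma') .
\]
Put $w=1-\tau(\sigma^2-1)$, and let $v_2,v_3$ be the central moments of $\sigma^2$. Then $\E c=1$, and
\begin{align*}
\E c^2&=\tfrac12\big(\E\sigma^4\,\E w^2+\E[\sigma^2w^2]\big)+\E[\sigma^2w]^2\\
&=2+\tfrac12v_2-3\tau v_2+\tfrac12\tau^2(2v_2+3v_2^2+v_3).
\end{align*}
We choose $\tau=1/3$. The strict form of \eqref{eq:adm} then gives
\begin{equation}\label{eq:theta}
\vartheta:=\mathrm{Var}(c)=1+\tfrac1{18}(v_3+3v_2^2-7v_2)<1 .
\end{equation}
This is the only place where admissibility is needed.

\begin{lemma}\label{lem:first}
$K_0=\cC\xi$ and $J_0=(1+\tau-\tau\|X\|^2/D)X+\cC b$ form a Stein pair.
\end{lemma}

\begin{proof}
Let $a$ run over an orthonormal basis of Hermitian matrices, and let $Z$ run over the vector fields $iaX$ and $iXa$. Their flows preserve the law of $X$. We have
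\[
N^{-1}\sum_Z\langle Z,W\rangle Z=\tfrac12[X,X,W]+\tfrac12[W,X,X]-[X,W,X].
\]
Hence $\cC W=N^{-1}\sum_Z\langle Z,W\rangle\widetilde Z$, where $\widetilde Z=(1+\tau)Z+\tau[X,Z,X]$.

For $Z=iaX$ one finds $\partial_ZZ=-a^2X$ and $\partial_Z[X,Z,X]=aXX^\dagger aX/N$. The fields $iXa$ are similar. Since $\sum_aaBa=(\Tr B)1$,
\[
-N^{-1}\sum_Z\partial_Z\widetilde Z=2(1+\tau-\tau\|X\|^2/D)X .
\]
For fixed $r$, the derivative $\partial_Z\big(\varphi\,\widetilde Z\prod_k\ell(X_k,r_k)\big)$ has mean zero over $X$. Summing over $Z$ and integrating over $r$ gives $\E[\cC\nabla\varphi]=2\E[\varphi J_0]$. Finally, $\E_\xi[\delta\varphi\;\cC\xi]=\frac12\cC\nabla\varphi$.
\end{proof}

\subsection{A single coordinate}

Let $x,g,v$ be independent circular complex Gaussian variables with variances $1,1,\gamma$, where $\gamma>0$. In this subsection, $r=|x\sin\alpha+g\cos\alpha|$ and $y=\gamma x-v$.

\begin{lemma}\label{lem:mmse}
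The error $m=\E|x-\E[x|r,y]|^2$ satisfies $m\ge1/(1+2\gamma)$.
\end{lemma}

\begin{proof}
Revealing $|x|$ can only decrease $m$, and it makes $r$ irrelevant. It remains to estimate a uniform phase at signal-to-noise ratio $a=\gamma|x|^2$. Put $\kappa=2|xy|$ and $w=\kappa^2/4$, and let $I_j=I_j(\kappa)$ be the modified Bessel functions.

The conditional variance of the phase factor is $1-I_1^2/I_0^2$. The law of $y$ has density $e^{-a}I_0$ with respect to pure noise, under which $w$ is exponential with mean $a$. Write $\E_0$ for the average under pure noise. Using $I_0-I_2=2I_1/\kappa$, the error for the phase factor is
\[
m(a)=e^{-a}\,\E_0\Big[\frac{I_1}{\kappa}+\frac{Q}{2I_0}\Big],\qquad
Q=I_0^2+I_0I_2-2I_1^2=\sum_{j\ge0}\frac{\binom{2j}{j}}{(j+1)^2}\,\frac{w^j}{j!^2}.
\]
The series for $I_1$ gives $\E_0[I_1/\kappa]=(e^a-1)/(2a)$.

The numbers $\binom{2j}j/(j+1)^2$ equal $1,\frac12,\frac23$ for $j=0,1,2$, and exceed $1$ afterwards. Comparing coefficients with $I_0=\sum_jw^j/j!^2$ gives $(1+w/2)Q\ge I_0$. By Jensen's inequality,
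\[
\E_0\frac{Q}{2I_0}\ge\frac1{2+a}\ge\frac{1-e^{-a}}{2a}.
\]
Thus $m(a)\ge(1-e^{-2a})/(2a)$. Since $|x|^2$ is exponential with mean one,
\[
m\ge\E\,\frac{1-e^{-2\gamma|x|^2}}{2\gamma}=\frac1{1+2\gamma}.\qedhere
\]
\end{proof}

Let $A(x,r,v)$ be smooth and compactly supported, with values in the real-linear maps from $\C$ to $\C$ or to $\mathbb R$. Let $\zeta$ be an independent standard complex Gaussian variable. Let $\partial_\zeta$ be the derivative that moves $x$ by $\zeta$ and $v$ by $\gamma\zeta$, so that $r$ and $y$ stay fixed. Define
\[
\partial^*A=A\,(x+b+v)-\E_\zeta[(\partial_\zeta A)\zeta].
\]
Integration by parts gives $\E[\varphi\,\partial^*A]=\E[\partial_\zeta\varphi\;A\zeta]$. The joint density is smooth and positive, so a function orthogonal to every $\partial^*A$ has zero weak derivative in $x$ at fixed $(r,y)$. Therefore
\begin{equation}\label{eq:dense}
\text{the functions }\partial^*A\text{ are dense in }\{h\in L^2:\ \E[h|r,y]=0\}.
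\end{equation}

We apply this to $(x-\E[x|r,y])/m$. Averaging over a global phase makes $A\zeta$ equivariant in $(x,g,v,\zeta)$. Then $\E A$ is the complex number $\E[\bar x\,\partial^*A]$. It is close to $1$, and we divide $A$ by it. Now $\E[\bar v\,\partial^*A]=\gamma$, and $\E|\partial^*A|^2$ is close to $1/m$. By Lemma \ref{lem:mmse}, for any $\epsilon>0$ we obtain $A$ such that
\begin{equation}\label{eq:h}
\E A=1,\qquad h:=\partial^*A-x-v\ \text{ is uncorrelated with }x,v,\qquad\E|h|^2\le\gamma+\epsilon .
\end{equation}

\subsection{Iteration}

We say that a Stein pair has \emph{noise $\gamma$} if:
\begin{itemize}
\item $K-\xi\in\cM$, and the norm of the map $\xi\mapsto K$ is bounded by a polynomial in $\|X\|_\op/\sqrt N$;
\item $J\simeq X+b+V$, where the entries of $V(X,r)$ are allowed in \eqref{eq:pair}, both $V$ and $\delta V$ belong to $\cM$, $V$ is orthogonal to $X$, and $|V|_*^2=\gamma$.
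\end{itemize}
We shall construct Stein pairs with arbitrarily small noise.

Write $\cC^\circ=\cC-1$. Rules (ii) and (iii), together with $\delta(\cC^\circ h)=\cC^\circ\delta h+(\delta\cC)h$, give the following fact.

\medskip\noindent
$(\star)$ If $h\in\cE+\C G'$ and $\delta h\in\cE+\C\xi$, then $V=\cC^\circ h$ and $\delta V$ belong to $\cM$, $V$ is orthogonal to $X$, and $|V|_*^2=\vartheta|h|_*^2$.
\medskip

By rule (i), the hypotheses hold for $h=b$, because $\E[b|x]=0$. Since $J_0\simeq X+b+\cC^\circ b$, the Stein pair of Lemma \ref{lem:first} has finite noise.

\medskip\noindent{\bf Coordinate step.}
Let $(K,J)$ have noise $\gamma>0$. Let $\cA$ act on the $k$th coordinate by $A(X_k,r_k,V_k)$. We claim that
\begin{equation}\label{eq:local}
\cA J-\E_\xi[(\delta\cA)K]\simeq(\partial^*A)(X,r,V).
\end{equation}
By rule (i), $(X_k,G'_k,V_k)$ converges to $(x,g,v)$. The triple $(\xi_k,\delta V_k,K_k)$ converges jointly to a circular Gaussian vector. This limit is independent of $(x,g,v)$, because the triple is odd in $\xi$.

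Given $(X,r,k)$, the triple is exactly a centered real Gaussian vector. A mixture of centered Gaussian laws can converge to a Gaussian law only if its covariance converges in probability, as one sees from the characteristic functions. The relevant limits are
\[
D^{-1}\E\,\Tr\,\xi^\dagger K\to1,\qquad D^{-1}\E\,\Tr(\delta V)^\dagger K=D^{-1}\E\,\Tr\,V^\dagger J\to\gamma ,
\]
where the equality is \eqref{eq:pair}. So the conditional covariances of $(\xi_k,\delta V_k)$ with $K_k$ converge to those of $(\zeta,\gamma\zeta)$ with $\zeta$.

Since $\E_\xi|K_k|^2$ is bounded, the squares of these covariances are at most $C\,\E_\xi(|\xi_k|^2+|\delta V_k|^2)$, which is uniformly integrable. The convergence therefore holds in $L^2$. This proves \eqref{eq:local}.

\medskip\noindent{\bf Matrix step.}
Choose $A$ and $h$ as in \eqref{eq:h}, and put $B=(\cA-1)K$. By \eqref{eq:product} and \eqref{eq:local}, there is a Stein pair $(B,J_B)$ with $J_B\simeq h-b$. Since $\E A=1$, rule (i) gives $B\in\cE$. Applying \eqref{eq:product} again, we obtain the Stein pair
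\[
K'=K_0+\cC^\circ B,\qquad J'=J_0+\cC^\circ J_B-\E_\xi[(\delta\cC)B].
\]
Rule (ii) gives $K'-\xi\in\cM$, and the norm bound persists because $A$ is bounded. Rule (iii) removes the last term of $J'$, so that
\[
J'\simeq X+b+\cC^\circ h .
\]

It remains to check the hypotheses of $(\star)$. By \eqref{eq:h} and rule (i), $h\in\cE+\C G'$. The derivative $\delta h$ is real-linear in $\xi$ and $\delta V$, with bounded coefficients. The mean of $\partial h/\partial v$ is $\E[\bar vh]/\gamma=0$. The means of $\partial h/\partial\bar v$ and $\partial h/\partial\bar x$ vanish by equivariance. Thus $\delta h\in\cE+\C\xi$ by rule (i).

The new noise is therefore at most $\vartheta(\gamma+\epsilon)$. By \eqref{eq:theta}, a number of steps independent of $N$ makes the noise as small as we wish.

\medskip\noindent{\bf End of the proof.}
For a single Gaussian coordinate, $x\sin\alpha+g\cos\alpha$ is independent of its derivative in $\alpha$, so $\E[u|r]=0$. The argument for \eqref{eq:dense}, without the variable $v$, gives $A(x,r)$ such that $\partial^*A$ is within $\epsilon$ of $u$ in $L^2$ when $v=0$.

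Apply \eqref{eq:local} with this $A$ to a Stein pair of noise $\gamma$. Its proof also covers $\gamma=0$, since $A$ does not depend on $v$. The left side has conditional mean exactly zero given the vector $r$. The right side is within $\epsilon+\sqrt\gamma\,\sup\|A\|$ of $u(X,r)$ in the norm $|\cdot|_*$. Letting $\gamma\to0$ and then $\epsilon\to0$ proves \eqref{eq:goal}, and with it Theorem \ref{thm:moduli}. \qed

\section{Distribution in time of the eigenvalues of $\rho_A$}\label{sec:spec}

In this section we prove Theorem \ref{thm:spec}. The upper bound follows from \eqref{eq:I} and Markov's inequality. For the lower bound, we first find many points of the torus with the right bulk spectrum. A few large eigenvalues could still change their entropies, so we then remove these eigenvalues.

\subsection{The bulk of the spectrum}

Let $\cO$ be the support of $X_\mu$. Let $R_0^2\ge1$ be the upper edge of $\mu$, and put $R_1=3R_0$. Fix a small $\epsilon>0$ and put $L=\epsilon^{-2/3}$. For a matrix $Z$, let $\hat Z$ be obtained by projecting each coordinate on the disc of radius $L/N$. Define the nonnegative convex function
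\[
\Lambda(X)=\sup_{\|Z\|_1\le\sqrt N}\big(\langle\hat Z,X\rangle-R_1\sqrt N\|Z\|_1\big).
\]

We claim that $\E\Lambda(X_\mu)=o(N)$. We compare with a Gaussian matrix as in \cite{MP}. The matrix $\Sigma/R_0$ is an average of diagonal sign matrices. If $U$ is the unitary polar factor of $G$, then $\E[G|U]=c_N\sqrt N\,U$ with $c_N\to8/(3\pi)$. Jensen's inequality thus gives $\E\Lambda(X_\mu)\le\E\Lambda(R_0G/c_N)$.

The Sudakov--Fernique inequality, in the form of \cite{Vitale}, states that enlarging the increments of a Gaussian process at fixed mean increases its expected supremum. The map $Z\mapsto\hat Z$ is a contraction, so
\[
\E\Lambda(X_\mu)\le\sqrt N\;\E\big(R_0\|G\|_\op/c_N-R_1\sqrt N\big)_+=o(N).
\]
Hence $\cO'=\{X\in\cO:\Lambda(X)\le\epsilon N\}$ contains $X_\mu$ with high probability.

Let $\Omega$ and $\Omega'$ be the sets of matrices within distance $\epsilon N$ of $\cO$ and $\cO'$. Weak convergence to $\mu$ at fixed mean one implies mean square convergence of the singular values. Also, $\|G\|$ is independent of $G/\|G\|$. So \eqref{eq:I} gives
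\[
p_N:=P(G\in\Omega)\ge e^{-N^2(I(\mu)+o(1))}.
\]
Let $\mathcal S$ be the union of the tori $\T(Y)$ on which $\Omega'$ has measure at least $p_N/N$. The Gaussian measure is uniform on each torus, so $P(G\in\Omega'\setminus\mathcal S)\le p_N/N$.

A Ginibre matrix conditioned to lie in $\Omega$ can be coupled to $X_\mu$, through its singular vectors, at distance at most $\epsilon N$. With high probability it lies in $\Omega'$, and hence in $\mathcal S$. The function $F=\min(\dist(\cdot,\mathcal S),N)$ therefore has $\E F(X_\mu)\le(\epsilon+o(1))N$.

By Theorem \ref{thm:moduli}, the same bound holds for $\E F(G)$. By Gaussian concentration, $\dist(G,\mathcal S)<2\epsilon N$ with high probability. Changing the phases of the coordinates is an isometry, so in that case
\begin{equation}\label{eq:bulk}
\PT\big(\dist(Y,\cO')\le3\epsilon N\big)\ge p_N/N .
\end{equation}

\subsection{Removing the large eigenvalues}

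From now on $r_k=|G_k|$, and $\epsilon'=6\epsilon^{1/3}$. With high probability,
\begin{equation}\label{eq:good}
\frac{\|G\|}N=1+o(1),\quad\sum_kr_k^4\le16D,\quad\#\{k:r_k^2\le\epsilon'\}\le2\epsilon'D,\quad
\int\|Y\|_\op\,d\PT\le3\sqrt N .
\end{equation}
For the last bound, note that the integral is a $1$-Lipschitz function of $G$ with mean $\E\|G\|_\op$.

Let $\mathsf Q=\{W:|W_k|\le r_k\text{ for all }k\}$ and $\mathsf B=\{W:\|W\|_\op\le R_1\sqrt N\}$. Their support functions are $h_{\mathsf Q}(Z)=\sum_kr_k|Z_k|$ and $h_{\mathsf B}(Z)=R_1\sqrt N\|Z\|_1$.

\begin{lemma}\label{lem:correct}
Assume \eqref{eq:good}. If $Y\in\T(G)$, $X\in\cO'$ and $\|Y-X\|\le3\epsilon N$, then there is $Y'\in\mathsf Q\cap\mathsf B$ with $\|Y-Y'\|\le\epsilon'N$.
\end{lemma}

\begin{proof}
The support function of $\mathsf Q\cap\mathsf B$ is the infimal convolution of $h_{\mathsf Q}$ and $h_{\mathsf B}$. We must therefore show, for $\|W\|\le1$ and all $Z$, that
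\[
\langle W,Y\rangle\le h_{\mathsf Q}(W-Z)+h_{\mathsf B}(Z)+\epsilon'N .
\]
This is clear if $\|Z\|_1>\sqrt N$. Otherwise, write
\[
\langle W,Y\rangle=\langle W-\hat W,Y\rangle+\langle\hat W-\hat Z,Y\rangle+\langle\hat Z,Y-X\rangle+\langle\hat Z,X\rangle .
\]
The matrix $W-\hat W$ has at most $D/L^2$ nonzero coordinates, so the first term is at most $2N/\sqrt L$ by H\"older's inequality. The second is at most $h_{\mathsf Q}(W-Z)$. The third is at most $3\epsilon LN$, since $\|\hat Z\|\le L$. The fourth is at most $h_{\mathsf B}(Z)+\epsilon N$, since $X\in\cO'$.
\end{proof}

We now return to the torus. Fix a small $\eta>0$. For $W\in\mathsf Q$, let $\nu_W$ be the product measure on $\T(G)$ whose $k$th factor is the Poisson kernel of the disc of radius $r_k$ at the point $(1-\eta)W_k$. Its mean is $(1-\eta)W$.

Take $Y,Y'$ as in the lemma, and draw $Y''$ from $\nu_{Y'}$. Then
\[
\E\|Y''-(1-\eta)Y'\|^2=\|G\|^2-(1-\eta)^2\|Y'\|^2\le C(\eta+\epsilon')N^2 .
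\]
To bound the operator norm, we symmetrize with independent signs. A random sign times a fixed phase is $\pi/2$ times a conditional mean of a uniform phase. Hence
\[
\E\|Y''-(1-\eta)Y'\|_\op\le\pi\int\|W\|_\op\,d\PT(W)\le3\pi\sqrt N .
\]
By Markov's inequality, $\nu_{Y'}(\mathcal G)\ge1/2$, where
\[
\mathcal G=\big\{W\in\T(G):\ \|W\|_\op\le(R_1+40)\sqrt N,\ \ \dist(W,\cO)\le C\sqrt{\eta+\epsilon'}\,N\big\}.
\]

The logarithm of the Poisson kernel is Lipschitz in its base point on the disc of relative radius $1-\eta$. Treating the coordinates with $r_k^2\le\epsilon'$ separately, we get
\[
\Big|\ln\frac{d\nu_Y}{d\nu_{Y'}}\Big|\le C_\eta\sum_k\frac{|Y_k-Y_k'|}{r_k}\le C'_\eta\sqrt{\epsilon'}\,N^2 .
\]
By rotation invariance, the average of $\nu_Y$ over $Y\in\T(G)$ is $\PT$. With \eqref{eq:bulk}, this gives
\[
\PT(\mathcal G)\ge\frac{p_N}{2N}\,e^{-C'_\eta\sqrt{\epsilon'}N^2}.
\]
We choose first $\eta$ and then $\epsilon$ small. The states in $\mathcal G$ then have $\mu_\psi\in\mathcal U$ and bounded $N\lambda_1$. This proves the lower bound.

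\subsection{Product initial state}

Let the eigenbasis be Haar distributed and independent of $\psi=G/\|G\|$, and let $\psi_0$ be a product state. Choose a unitary $O$ that depends only on $\psi$, maps $\psi$ to $\psi_0$, and is the identity on the complement of their span. The Hamiltonian $OHO^\dagger$ again has a Haar eigenbasis, and under it $\psi_0$ follows the trajectory $O\psi(t)$.

For $W\in\mathcal G$ we have $|\Tr\,\psi_0^\dagger W|\le\|W\|_\op\le C\sqrt N$. The set $\mathcal G$ does not depend on the phases of the $G_k$. Averaging over them gives $\E|\Tr\,\psi^\dagger W|^2=\sum_kr_k^4/\|G\|^2\le C$.

Since $\psi$ and $\psi_0$ are nearly orthogonal, with high probability at least half of $\mathcal G$ satisfies $\|OW-W\|\le C\sqrt N$. This only changes the constant $R$, and completes the proof of Theorem \ref{thm:spec}. \qed

\section{Distribution in time of the Renyi entropy}\label{sec:renyi}

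We now prove Theorem \ref{thm:entropy} and Proposition \ref{prop:far}. We write $f=f_q$. The upper bounds are proved for a uniform state, and pass to $\PT$ by Markov's inequality. The lower bounds are proved for $\PT$, and pass to a uniform state by averaging.

\subsection{Regimes I and II}

Since $f$ is superlinear, the set of measures in \eqref{eq:phi} is weakly compact. The upper bound thus follows from \eqref{eq:I}, and a minimizer $\mu$ exists. It has finite energy, and hence no atoms.

\begin{lemma}
The minimizer $\mu$ is admissible.
\end{lemma}

\begin{proof}
Let $m_j=\int x^jd\mu$. For $n\ge2$ and large $L$, put $g(x)=\min(x,L)^{n-1}$ and $\bar g=\int xg\,d\mu$. Move each point $x$ to $x-\epsilon x(g(x)-\bar g)$. This preserves the mean.

The derivative of $\int f\,d\mu$ at $\epsilon=0$ is minus the covariance of the increasing functions $f'$ and $g$ under the probability measure $x\,d\mu$. It is strictly negative, so the constraint remains satisfied for small $\epsilon>0$. The derivative of $I$ must then be nonnegative, which means
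\[
\bar g\le\iint\frac{xg(x)-yg(y)}{x-y}\,d\mu\,d\mu\le\iint\frac{x^n-y^n}{x-y}\,d\mu\,d\mu .
\]
Letting $L\to\infty$ gives $m_n\le\sum_{i+j=n-1}m_im_j$. By induction, $m_n$ is at most the $n$th Catalan number. So $\mu$ is supported in $[0,4]$ and $v_2\le1$. It follows that $v_3+3v_2^2\le6v_2$.
\end{proof}

Apply Theorem \ref{thm:spec} to the minimizer for a slightly smaller value of $s$. Since $N\lambda_1\le R$, weak closeness controls $\int f\,d\mu_\psi$, and the states obtained satisfy $S_q\ge\ln N-z$. The minimum in \eqref{eq:phi} is finite and convex in $s$ for $z>0$, and hence continuous. This gives the lower bound. As $z>0$ is arbitrary, it also gives $\ln N-\sup_tS_q\to0$.

\subsection{Regime III}

Let $\omega_N=(N(s-\bar s))^{1/q}$ for $q>1$, and $\omega_N=N(s-\bar s)/\ln N$ for $q=1$. Then $f(\omega_N)\sim N(s-\bar s)$ and $\omega_N=o(N)$. We must show that minus the logarithm of the probability is asymptotic to $N\omega_N$.

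\medskip\noindent{\bf Upper bound.}
With high probability, the singular values $\sigma_i$ of $G/\sqrt N$ are at most $3$, and the averages of $\sigma_i^2$ and $f(\sigma_i^2)$ are $1+o(1)$ and $\bar s+o(1)$. Put $\omega=(1-\epsilon)\omega_N$. By Gaussian isoperimetry, $G$ is within distance $\sqrt{N\omega}$ of such a matrix, except with probability $e^{-N\omega}$.

Its singular values are then $\sigma_i+d_i$ with $\sum_id_i^2\le\omega$. Fix $L>3$. The terms with $|d_i|\le L$ change $\sum_if(\sigma_i^2)$ by $O(\sqrt{N\omega})=o(N)$. There are $o(N)$ other terms, and by superadditivity of $f$ they contribute at most $f((1+3/L)^2\omega)$. The normalization is still $1+o(1)$. For large $L$ and $N$ we conclude that $\int f\,d\mu_\psi<s$.

\medskip\noindent{\bf Lower bound.}
A uniform product state $Z$ has $\E|Z_k|^4\le4/D^2$ for every $k$. We can therefore fix one with $\sum_k|Z_k|^4\le4/D$. In probability, $\sum_kr_k^2|Z_k|^2\to1$ and $\sum_kr_k^4|Z_k|^4=O(1/D)$.

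Put $a^2=(1+\epsilon)N\omega_N=o(D)$. Since $w-w^2/2\le\ln I_0(2\sqrt w)\le w$, for every real $\theta$,
\[
\frac1{a^2}\ln\int e^{2\theta a\langle Z,Y\rangle}\,d\PT(Y)=\frac1{a^2}\sum_k\ln I_0(2\theta a\,r_k|Z_k|)\longrightarrow\theta^2 .
\]
The G\"artner--Ellis theorem gives $\PT(\langle Z,Y\rangle>a)\ge e^{-a^2(1+o(1))}$. On this event, $N\lambda_1\ge(1+\epsilon-o(1))\omega_N$.

By \eqref{eq:I}, the fraction of time during which $\mu_\psi$ lies outside a fixed neighbourhood of the Mar\v cenko--Pastur law is at most $e^{-cN^2}$, which is negligible in comparison. At the remaining times, the other eigenvalues contribute at least $\bar s$ to $\int f\,d\mu_\psi$, up to an arbitrarily small error. The largest contributes at least $(1+\epsilon-o(1))(s-\bar s)$. Thus $\int f\,d\mu_\psi\ge s$, which completes the proof of Theorem \ref{thm:entropy}. \qed

\subsection{The far tail}

Let $Z$ range over the matrices of norm one and rank at most $\kappa N$. Since $\E r_k=\sqrt\pi/2$, at all times
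\[
\|G\|\Big(\sum_{i\le\kappa N}\lambda_i\Big)^{1/2}\le\sup_Z\sum_kr_k|Z_k|\le\frac{\sqrt\pi}2N+\sup_Z\sum_k(r_k-\E r_k)|Z_k| .
\]
We symmetrize as in section \ref{sec:spec} and apply the Sudakov--Fernique inequality. The mean of the last term is at most
\[
\pi\,\E\sup_Z\sum_k(\mathrm{Re}\,G_k)|Z_k|\le\pi\,\E\sup_Z\langle Z,G\rangle\le\pi\sqrt{\kappa N}\;\E\|G\|_\op .
\]
This term is a $1$-Lipschitz function of $G$, so it concentrates. Proposition \ref{prop:far} follows. \qed

\section{Conclusion}

For two large subsystems of equal dimension, the three regimes of the entropy distribution of a random state also describe a single trajectory. This holds for $1\le q<\infty$, for every nonresonant Hamiltonian, and for most initial states. The $N^2$ conservation laws do not change the rate functions, and they do not prevent the entropy from approaching $\ln N$. They do keep the trajectory away from the product states.

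Our results concern infinite-time averages and give no bound on waiting times. We have not treated $q=\infty$, $q<1$ or unequal dimensions. It also remains to locate the boundary between the spectra of Theorem \ref{thm:spec}, which are visited at the rate of a random state, and those excluded by Proposition \ref{prop:far}.

\end{document}
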